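\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}

\title{Feedforward Neural Networks are Predictive Coding Graphs:\\ A Proof by Scaling the Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Zwol showed that predictive coding graphs contain feedforward neural networks as a special case. We give a simpler proof of the full result, including the fact that the test energy has no stationary point other than the forward pass. Existing arguments for that fact solve the gradient equations layer by layer or invert a triangular Jacobian. Ours multiplies all prediction errors by $t$, which multiplies the energy by $t^2$. The only derivative that has to be computed is that of $t^2$.
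\end{abstract}

\section{Introduction}
A predictive coding network (PCN) chooses its activities and weights by minimizing a sum of squared prediction errors \cite{WB,survey}. A predictive coding graph (PCG) does the same without requiring the nodes to be arranged in layers \cite{PCG}. A feedforward neural network (FNN), in contrast, computes its activities by an explicit recursion.

The agreement between PCNs and FNNs during testing goes back to Whittington and Bogacz \cite{WB}, and the convergence of the corresponding gradient dynamics is studied in \cite{FL}. Van Zwol \cite{vZ} defined the rules of the models by minimization and proved that PCGs are a superset of FNNs. That result has two parts, and we derive each from one identity.

The first part is the equivalence of PCNs and FNNs during testing. For global minimizers there is a well-known short argument: the energy is nonnegative and vanishes exactly at the forward pass \cite{WB,Gower}. However, \cite{vZ} writes the activity rule node by node, and the proof there identifies every stationary point. The short argument says nothing about these, and a separate analysis of the gradient has been used to treat them. We show that inserting one parameter into the short argument makes this analysis unnecessary.

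The second part is that a PCG with suitably masked weights has the energy and the rules of a PCN. Here we keep the embedding of \cite{PCG,vZ} and verify it with one block multiplication. This is a shorter form of the calculation in \cite{vZ}; the change of method is in the first part.

\section{Results}
Fix $L\geq1$, positive layer widths $n_0,\dots,n_L$, an input $\bm x\in\mathbb R^{n_0}$ and, for training, a label $\bm y\in\mathbb R^{n_L}$. A \emph{state} is a vector $\bm a=(\bm a^0,\dots,\bm a^L)$ with $\bm a^\ell\in\mathbb R^{n_\ell}$ and $\bm a^0=\bm x$. The weights are matrices $\bm w^\ell\in\mathbb R^{n_{\ell+1}\times n_\ell}$ for $0\leq\ell<L$. The activation function $f:\mathbb R\to\mathbb R$ acts on vectors entry by entry, and all norms are Euclidean. The three definitions below are those of \cite{vZ}, in vector form.

\subsection{PCNs compute the forward pass during testing}

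\begin{definition}
The activity rule of an FNN is
\begin{equation}\label{eq:FNN}
\bm a^\ell=f(\bm w^{\ell-1}\bm a^{\ell-1}),\qquad 1\leq\ell\leq L.
\end{equation}
The state defined by this recursion is the \emph{forward pass}.
\end{definition}

\begin{definition}
The \emph{errors} and the \emph{energy} of a PCN are
\begin{equation}\label{eq:PCN}
\bm\epsilon^\ell=\bm a^\ell-f(\bm w^{\ell-1}\bm a^{\ell-1}),\qquad
E_N=\sum_{\ell=1}^L\|\bm\epsilon^\ell\|^2 .
\end{equation}
The input layer is always clamped to $\bm x$. During training, $\bm a^L$ is also clamped to $\bm y$. The \emph{activity rule} minimizes $E_N$ over the unclamped nodes, and the \emph{learning rule} minimizes it over the weights.
\end{definition}

Minimization can be understood jointly, or for each variable with the others held fixed. The following statement covers both readings. It also covers stationary points, under the differentiability that the proof in \cite{vZ} uses.

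\begin{theorem}\label{thm:1}
During testing, for any weights and any $f$, the following conditions on a state $\bm a$ are equivalent:
\begin{enumerate}
\item[(i)] $\bm a$ is the forward pass;
\item[(ii)] $\bm a$ minimizes $E_N$ over all states.
\end{enumerate}
If $f$ is differentiable, they are also equivalent to each of:
\begin{enumerate}
\item[(iii)] every node $a_i^\ell$ with $\ell\geq1$ minimizes $E_N$ when the other nodes are held fixed;
\item[(iv)] $\partial E_N/\partial a_i^\ell=0$ at $\bm a$ for all $\ell\geq1$ and all $i$.
\end{enumerate}
\end{theorem}

The proof is in appendix \ref{app:1}. The idea is to record the errors $\bm\epsilon^\ell$ of a state $\bm a$, and then run the FNN with $t\bm\epsilon^\ell$ added to layer $\ell$. This gives a curve of states with $\bm a(1)=\bm a$ and
\[
E_N(\bm a(t))=t^2E_N(\bm a).
\]
A parabola $ct^2$ can be minimal or stationary at $t=1$ only if $c=0$.

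The closest earlier arguments are the following.
\begin{itemize}
\item \emph{Zero energy} (\cite{WB}; \cite[Section 2.2]{Gower}). This proves (i)$\Leftrightarrow$(ii), and it is the case $t=0$ of our proof. We claim no improvement on that equivalence taken alone. The argument cannot by itself reach (iii): it applies to every $f$, whereas (iii)$\Rightarrow$(i) is false for some continuous $f$ (appendix \ref{app:f}).
\item \emph{Backward recursion} \cite{vZ}. One computes all partial derivatives of $E_N$, with separate formulas for the hidden and output layers, and solves the resulting system by induction from the output. The same recursion appears in \cite{Gower}, and in \cite{circular} for contractive loops.
\item \emph{Triangular Jacobian.} Goemaere et al.\ \cite{ePC} use the errors as coordinates. They show that this change of variables is a bijection with a unit triangular Jacobian, and deduce that it preserves critical points. Applied to the test energy, this also gives (iv)$\Rightarrow$(i). The same triangular structure is used in \cite{LLM}.
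\end{itemize}
Our curve is a line through the origin in the coordinates of \cite{ePC}. Following a curve on which a residual is rescaled is familiar from global Newton methods \cite{Smale}, and differentiating at $t=1$ is Euler's argument for homogeneous functions. Our contribution is the observation that this single curve proves the whole theorem. It needs no formula for the gradient, no backward induction and no invertibility of a Jacobian. Its one recursion is the forward one, which the zero-energy argument already needs.

The proof uses only that each layer is predicted from earlier layers. It therefore holds unchanged when $f(\bm w^{\ell-1}\bm a^{\ell-1})$ is replaced by any function of $\bm a^0,\dots,\bm a^{\ell-1}$, assumed differentiable for (iii) and (iv). This includes biases, convolutions, skip connections and the convention $\bm w^{\ell-1}f(\bm a^{\ell-1})$.

\subsection{PCNs are masked PCGs}

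\begin{definition}
A PCG has a node vector $\bm a\in\mathbb R^N$, a weight matrix $\widetilde{\bm w}\in\mathbb R^{N\times N}$ and the energy
\[
E_G=\|\bm a-f(\widetilde{\bm w}\bm a)\|^2 .
\]
Its first $n_0$ nodes are always clamped to $\bm x$. During training, its last $n_L$ nodes are also clamped to $\bm y$. The \emph{activity rule} minimizes $E_G$ over the unclamped nodes, and the \emph{learning rule} minimizes it over the weights.
\end{definition}

Take $N=n_0+\dots+n_L$ and cut $\bm a$ into consecutive layers $\bm a^0,\dots,\bm a^L$. Write $\widetilde{\bm w}^{\ell k}\in\mathbb R^{n_\ell\times n_k}$ for the corresponding blocks of $\widetilde{\bm w}$. The \emph{hierarchical mask} is
\begin{equation}\label{eq:mask}
\widetilde{\bm w}^{\ell k}=
\begin{cases}
\bm w^{\ell-1}&\text{if }k=\ell-1,\\
\bm 0&\text{otherwise.}
\end{cases}
\end{equation}
As in \cite{vZ}, the masked blocks stay zero during learning.

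\begin{theorem}\label{thm:2}
Under \eqref{eq:mask}, for any $f$,
\[
E_G=E_N+C,\qquad C=\|\bm x-f(\bm 0)\|^2 .
\]
The PCG and the PCN have the same activity rule during training, the same activity rule during testing, and the same learning rule, under either reading of minimization. Allowing other blocks to be nonzero adds skip connections ($k<\ell-1$), backward connections ($k>\ell$), and lateral or self-connections ($k=\ell$).
\end{theorem}

Appendix \ref{app:2} contains the proof. The masked matrix sends each layer to the next, so the errors of the PCG are those of the PCN together with a constant error at the input. The two theorems combine to give the superset result.

\begin{corollary}
Every FNN is computed during testing by a PCG: under \eqref{eq:mask}, theorem \ref{thm:1} holds with $E_G$ in place of $E_N$.
\end{corollary}

In particular, FNNs, PCNs and hierarchical PCGs realize the same maps from inputs to outputs. Any universal approximation theorem for the first class thus holds for the other two.

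\section{Discussion}
The superset theorem follows from two identities: $E_N(\bm a(t))=t^2E_N(\bm a)$ and $E_G=E_N+C$. Neither involves the gradient-based update equations, so these need not be derived again when the form of the prediction changes.

The scaling argument also shows where the hypotheses enter. The curve $\bm a(t)$ generally moves the output layer, so it is not available during training, when that layer is clamped. It is built one layer after another, so the construction does not extend to graphs with cycles; see \cite{circular} for the case of a contractive loop. Finally, like the result of \cite{vZ}, theorem \ref{thm:1} describes the solutions of the activity rule. Whether a given iteration converges to them is a separate question \cite{FL}.

\appendix

\section{Proofs}
The proofs use none of the cited results.

\subsection{PCNs compute the forward pass during testing}\label{app:1}
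\begin{proof}[Proof of theorem \ref{thm:1}]
Condition (i) says that $E_N(\bm a)=0$. Since $E_N\geq0$, we have (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) when $f$ is differentiable.

For the converses, let $\bm\epsilon^\ell$ be the errors of $\bm a$, and define for $t\in\mathbb R$
\[
\bm a^0(t)=\bm x,\qquad
\bm a^\ell(t)=f\big(\bm w^{\ell-1}\bm a^{\ell-1}(t)\big)+t\bm\epsilon^\ell\quad(1\leq\ell\leq L).
\]
By \eqref{eq:PCN}, $\bm a$ obeys this recursion with $t=1$, so $\bm a(1)=\bm a$. The state $\bm a(t)$ has errors $t\bm\epsilon^\ell$, so
\[
E_N(\bm a(t))=t^2E_N(\bm a).
\]
If (ii) holds, setting $t=0$ gives $E_N(\bm a)\leq0$. If $f$ is differentiable, then so are $E_N$ and $\bm a(t)$, as compositions of differentiable maps. In that case (iv) and the chain rule at $t=1$ give $0=2E_N(\bm a)$. Either way $E_N(\bm a)=0$, which is (i).
\end{proof}

\subsection{PCNs are masked PCGs}\label{app:2}
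\begin{proof}[Proof of theorem \ref{thm:2} and the corollary]
We have $(\widetilde{\bm w}\bm a)^\ell=\sum_k\widetilde{\bm w}^{\ell k}\bm a^k$. Thus block $(\ell,k)$ connects layer $k$ to layer $\ell$, which gives the listed types of connection. Under \eqref{eq:mask}, the same formula gives
\[
\bm a-f(\widetilde{\bm w}\bm a)=\big(\bm x-f(\bm 0),\,\bm\epsilon^1,\dots,\bm\epsilon^L\big).
\]
Taking squared norms yields $E_G=E_N+C$. In each phase the two models have the same free nodes and weights, and $C$ depends on none of them. Hence their joint minimizers, their minimizers in each variable, and their stationary points coincide. The corollary now follows from theorem \ref{thm:1}.
\end{proof}

With the predictions $\widetilde{\bm w}f(\bm a)$ and $\bm w^{\ell-1}f(\bm a^{\ell-1})$ instead, the first block of the error vector is $\bm x$, and the proof gives $C=\|\bm x\|^2$.

\section{Non-differentiable Activations}\label{app:f}
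This appendix is not needed for the proofs above. It concerns condition (iii) outside the differentiable setting of \cite{vZ}.

\paragraph{Continuity is not enough.}
Take $L=2$, one node per layer, $f(z)=\sqrt{|z|}$, $x=w^0=1$ and $w^1=2$. With hidden activity $u$ and output activity $v$,
\[
E_N(u,v)=(u-1)^2+\big(v-\sqrt{2|u|}\big)^2 .
\]
Then $E_N(0,v)=1+v^2$ and $E_N(u,0)=1+u^2+2(|u|-u)$, both of which are at least $E_N(0,0)=1$. So $(0,0)$ satisfies (iii), although the forward pass is $(1,\sqrt2)$.

\paragraph{Local Lipschitz continuity is enough.}
For locally Lipschitz $f$, such as ReLU, (iii)$\Rightarrow$(i) follows from a finite-difference version of the backward argument in \cite{vZ}. Suppose (i) fails, and choose $\epsilon_i^\ell\neq0$ with $\ell$ as large as possible. Adding $s$ to $a_i^\ell$ adds $s$ to $\epsilon_i^\ell$. It changes the errors of layer $\ell+1$, if that layer exists, from $0$ to $O(s)$, and it changes no other error. The energy therefore changes by $2s\epsilon_i^\ell+O(s^2)$. This is negative for small $s$ of sign opposite to $\epsilon_i^\ell$, so (iii) fails.

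\end{document}
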